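# A One-Stage Convergence Proof for a Modified BFGS Algorithm with Armijo–Goldstein Steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coope and Price modified the BFGS update so that Armijo–Goldstein line searches preserve positive definiteness. Deng and Li proved that the resulting algorithm converges globally and superlinearly when the initial level set is convex and the Hessian is bounded, uniformly positive definite and Lipschitz continuous on it. We give a short, self-contained proof under the same hypotheses. The usual argument has two stages: it first proves a linear rate, and then uses that rate to control the matrices. We remove the first stage by showing that the Byrd–Nocedal matrix function, plus a fixed multiple of the objective function, never increases. Linear convergence, boundedness of the matrices and their inverses, and superlinear convergence all follow from one inequality.

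*Key words:* BFGS method, Armijo–Goldstein line search, Lyapunov function, superlinear convergence.

## 1. Introduction

Consider the problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Write $g=\nabla f$, $G=\nabla^2 f$ and $g_k=g(x_k)$. A method of BFGS type generates points and matrices by

$$p_k=-B_k^{-1}g_k,\qquad s_k=\lambda_kp_k,\qquad x_{k+1}=x_k+s_k, \tag{1.2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}. \tag{1.3}$$

The update preserves positive definiteness if $s_k^Tz_k>0$. Indeed, by the Cauchy–Schwarz inequality, the first two terms define a nonnegative quadratic form that vanishes only on multiples of $s_k$, and the form defined by the last term is nonnegative and is positive at $s_k$.

The standard method takes $z_k=y_k:=g_{k+1}-g_k$ and secures $s_k^Ty_k>0$ through the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\alpha_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k, \tag{1.4}$$

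with $0<\alpha_1<1/2$ and $\alpha_1<\beta<1$. Testing these requires gradients at the trial points. The Armijo–Goldstein conditions

$$\alpha_1\le\rho_k(\lambda_k)\le\alpha_2,\qquad \rho_k(\lambda):=\frac{f(x_k+\lambda p_k)-f(x_k)}{\lambda g_k^Tp_k}, \tag{1.5}$$

with $0<\alpha_1<1/2<\alpha_2<1$, require only function values there. For use with (1.5), Coope and Price [2] proposed

$$z_k=y_k+\frac{2[f(x_{k+1})-f(x_k)-g_k^Ts_k]-s_k^Ty_k}{s_k^Ts_k}\,s_k. \tag{1.6}$$

If $B_k$ is positive definite and $g_k\ne0$, then $g_k^Ts_k<0$, and this choice gives

$$s_k^Tz_k=2[f(x_{k+1})-f(x_k)-g_k^Ts_k]\ge2(1-\alpha_2)|g_k^Ts_k|>0. \tag{1.7}$$

Their method is as follows.

**Algorithm (CP)**

1° Take any point $x_1$ and any symmetric positive definite $B_1$, and let $k=1$.

2° If $g_k=0$, stop. Otherwise let $p_k=-B_k^{-1}g_k$.

3° Take $\lambda_k=1$ if this satisfies (1.5). If it does not, take any $\lambda_k>0$ satisfying (1.5).

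4° Form $x_{k+1}$, $z_k$ and $B_{k+1}$ from (1.2), (1.6) and (1.3). Replace $k$ by $k+1$ and return to 2°.

Deng and Li [3] proved global and superlinear convergence of this algorithm under Assumption A below. The corresponding theorem for standard BFGS goes back to Powell [7]. The proof in [3] rests on the two-stage analysis of Byrd and Nocedal [1], which uses the function

$$\psi(B)=\operatorname{tr}B-\ln\det B.$$

In the first stage, $\psi$ is used to show that a fixed fraction of the search directions make an angle with $-g_k$ that is bounded away from $\pi/2$. This gives a linear rate, and hence summability of the errors $\|z_k-G(x_*)s_k\|/\|s_k\|$, where $x_*$ is the minimizer. In the second stage, $\psi$ is used again, in other coordinates, to obtain the condition of Dennis and Moré [4].

The recent analyses of standard BFGS by Rodomanov [8] and by Jin, Jiang and Mokhtari [5] replace the counting of good directions by averaging inequalities, but they too prove a linear rate first. Kumada, Marumo and Takeda [6, §6.3] obtain a decreasing potential for a different BFGS method by adding a multiple of $\sqrt{f(x_k)-f(x_*)}$ to a matrix distance. In their method, a gradient-descent safeguard supplies the linear rate in advance.

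Our proof needs no rate in advance, and not even convergence. At each iteration, the possible increase of $\psi$ is at most a constant times $f(x_k)-f(x_*)$. If $B_k$ is inaccurate along $s_k$, the correction made by the update outweighs this increase. Otherwise $s_k$ is a good descent direction, and a fixed multiple of the decrease in $f$ outweighs it. This two-case observation, Lemma 2.3, replaces the whole first stage and is the contribution of this note. The other ingredients are standard in substance. We prove them all, using only calculus and linear algebra.

## 2. Main Results

Norms are Euclidean vector norms and the induced matrix norms. The hypotheses are those of [3].

**Assumption A**

(i) $f$ is of class $C^2$ on $R^n$ and attains its minimum at $x_*$.

(ii) The set $D=\{x: f(x)\le f(x_1)\}$ is convex, and there are $m,M>0$ with

$$m\|w\|^2\le w^TG(x)w\le M\|w\|^2\qquad(x\in D,\ w\in R^n). \tag{2.1}$$

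(iii) There is $L>0$ with $\|G(x)-G(x')\|\le L\|x-x'\|$ for $x,x'\in D$.

Step 3° can always be carried out. The function $\rho_k$ is continuous and tends to $1$ as $\lambda\downarrow0$. Since $f$ is bounded below, $\limsup_{\lambda\to\infty}\rho_k(\lambda)\le0$. Thus $\rho_k$ takes the value $1/2$.

By (1.5), the values $f(x_k)$ decrease, so all iterates lie in $D$. For $x\in D$, Taylor expansions about $x_*$ and about $x$ give

$$\frac m2\|x-x_*\|^2\le f(x)-f(x_*)\le g(x)^T(x-x_*)-\frac m2\|x-x_*\|^2\le\frac{\|g(x)\|^2}{2m}. \tag{2.2}$$

In particular, the algorithm can stop only at $x_*$. Throughout this section, Assumption A holds and the algorithm does not stop. Put

$$G_*=G(x_*),\qquad \Delta_k=f(x_k)-f(x_*)>0,\qquad \cos\theta_k=\frac{-g_k^Ts_k}{\|g_k\|\,\|s_k\|}.$$

We begin with two estimates for a single step. The second is the classical line search estimate; see, for example, [8, Example 4.4].

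**Lemma 2.1.** *There are constants $C,c>0$ such that, for every $k$,*

$$\frac{\|z_k-G_*s_k\|^2}{s_k^Tz_k}\le C\Delta_k, \tag{2.3}$$

$$\Delta_k-\Delta_{k+1}\ge c\,\Delta_k\cos^2\theta_k. \tag{2.4}$$

*Proof.* We omit the index $k$ on vectors. By convexity, $f\le f(x_k)$ on the segment $[x_k,x_{k+1}]$. Hence (2.2) and (iii) give $\|G(x)-G_*\|\le\delta:=L\sqrt{2\Delta_k/m}$ on this segment.

We have $y=\bar Gs$, where $\bar G$ is the average of $G$ over the segment. By (1.7) and Taylor's theorem, $s^Tz=s^TG(\xi)s$ for some $\xi$ on the segment. So (1.6) reads

$$z-G_*s=(\bar G-G_*)s+\frac{s^T(G(\xi)-\bar G)s}{s^Ts}\,s.$$

This vector has norm at most $3\delta\|s\|$, while $s^Tz\ge m\|s\|^2$. Thus (2.3) holds with $C=18L^2/m^2$.

Next, (1.7) gives $2(1-\alpha_2)|g^Ts|\le s^Tz\le M\|s\|^2$. Therefore, by (1.5),

$$\Delta_k-\Delta_{k+1}\ge\alpha_1|g^Ts|\ge\frac{2\alpha_1(1-\alpha_2)}{M}\,\frac{(g^Ts)^2}{\|s\|^2}=\frac{2\alpha_1(1-\alpha_2)}{M}\|g\|^2\cos^2\theta_k.$$

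Since $\|g\|^2\ge2m\Delta_k$ by (2.2), we obtain (2.4). ∎

**Normalization.** Let $A=G_*^{1/2}$. Use $A(x-x_*)$ as the variable and $f-f(x_*)$ as the objective, and replace

$$p_k,\ s_k,\ g_k,\ z_k,\ B_k\qquad\text{by}\qquad Ap_k,\ As_k,\ A^{-1}g_k,\ A^{-1}z_k,\ A^{-1}B_kA^{-1}.$$

Relations (1.2), (1.3) and (1.5) are preserved. Formula (1.6) need not be, but it is not used again. The numbers $\Delta_k$, $g_k^Ts_k$ and $s_k^Tz_k$ are unchanged, and the vectors $z_k-G_*s_k$ and $(B_k-G_*)s_k$ are multiplied by $A^{-1}$.

Norms change only by factors between fixed positive bounds. Hence Lemma 2.1 remains true with new constants, again called $C$ and $c$, and the conclusions of Theorems 2.1–2.3 are unaffected. We may therefore assume that

$$x_*=0,\qquad f(x_*)=0,\qquad G_*=I. \tag{2.5}$$

To measure how far $B_k$ is from $I$ along $s_k$, set

$$u_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad v_k=\frac{\|s_k\|^2}{s_k^TB_ks_k},\qquad d_k=u_k-1+\ln v_k.$$

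Since $B_ks_k=-\lambda_kg_k$, we have $u_kv_k=1/\cos^2\theta_k$. Thus, as in [1],

$$d_k=(u_k-1-\ln u_k)+(-\ln\cos^2\theta_k). \tag{2.6}$$

Both terms are nonnegative. So $d_k\ge0$ and $\cos^2\theta_k\ge e^{-d_k}$, and (2.4) gives

$$\Delta_k-\Delta_{k+1}\ge c\,e^{-d_k}\Delta_k. \tag{2.7}$$

The next lemma comes from the trace–determinant identity of [1], arranged as in [8, Lemma 2.1].

**Lemma 2.2.** *Under (2.5), for every $k$,*

$$\psi(B_{k+1})\le\psi(B_k)-d_k+C\Delta_k. \tag{2.8}$$

*Proof.* Omit the index $k$. By (1.3), $B^{-1}B_{k+1}=I+UV^T$, with the $n\times2$ matrices

$$U=\Big(-\frac{s}{s^TBs},\ \frac{B^{-1}z}{s^Tz}\Big),\qquad V=(Bs,\ z).$$

Hence

$$\frac{\det B_{k+1}}{\det B}=\det(I_2+V^TU)=\det\begin{pmatrix}0&1\\[2pt]-\dfrac{s^Tz}{s^TBs}&1+\dfrac{z^TB^{-1}z}{s^Tz}\end{pmatrix}=\frac{s^Tz}{s^TBs}.$$

Also $\operatorname{tr}B_{k+1}=\operatorname{tr}B-u+\|z\|^2/s^Tz$. These two formulas and $\ln t\le t-1$ give

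$$\psi(B_{k+1})-\psi(B)+d=\frac{\|z\|^2}{s^Tz}-1+\ln\frac{\|s\|^2}{s^Tz}\le\frac{\|z\|^2+\|s\|^2}{s^Tz}-2=\frac{\|z-s\|^2}{s^Tz}.$$

Now apply (2.3) with $G_*=I$. ∎

We come to the main step.

**Lemma 2.3.** *Under (2.5), let $K=(C/c)e^{2C\Delta_1}$ and $\Phi_k=\psi(B_k)+K\Delta_k$. Then, for every $k$,*

$$\Phi_{k+1}\le\Phi_k-\tfrac12d_k. \tag{2.9}$$

*Consequently,*

$$\sup_k\psi(B_k)\le\Phi_1,\qquad\sum_{k=1}^\infty d_k\le2\Phi_1. \tag{2.10}$$

*Proof.* By (2.8), inequality (2.9) will follow from

$$C\Delta_k\le\tfrac12d_k+K(\Delta_k-\Delta_{k+1}).$$

Both terms on the right are nonnegative. If $d_k\ge2C\Delta_1$, the first is at least $C\Delta_1\ge C\Delta_k$. If $d_k<2C\Delta_1$, then by (2.7) the second is at least $Kce^{-2C\Delta_1}\Delta_k=C\Delta_k$. This proves (2.9).

Finally, $\psi(B_k)$ is the sum of $\mu-\ln\mu\ge1$ over the eigenvalues $\mu$ of $B_k$. So $0<\psi(B_k)\le\Phi_k$, and summing (2.9) gives (2.10). ∎

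The three theorems of [3] now follow, with the same numbering. We obtain the first in a slightly stronger form, with a contraction at every step.

**Theorem 2.1.** *Let Assumption A hold and let $B_1$ be any symmetric positive definite matrix. Then there is $\tau\in(0,1)$ such that the iterates of Algorithm (CP) satisfy*

$$f(x_{k+1})-f(x_*)\le\tau\,[f(x_k)-f(x_*)]\le\tau^k[f(x_1)-f(x_*)]$$

*for every $k$. In particular, $x_k\to x_*$ and $\sum_k\|x_k-x_*\|<\infty$.*

*Proof.* By (2.10), $d_k\le2\Phi_1$. So (2.7) gives $0<\Delta_{k+1}\le\tau\Delta_k$ with $\tau=1-ce^{-2\Phi_1}$. In the original variables, (2.2) then gives $\|x_k-x_*\|^2\le2\tau^{k-1}\Delta_1/m$. ∎

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, the sequences $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded, and*

$$\lim_{k\to\infty}\frac{\|(B_k-G_*)s_k\|}{\|s_k\|}=0. \tag{2.11}$$

*Proof.* Assume (2.5). By (2.10), every eigenvalue $\mu$ of every $B_k$ satisfies $\mu-\ln\mu\le\Phi_1$. The eigenvalues therefore lie in a fixed compact subset of $(0,\infty)$.

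By (2.10) again, $d_k\to0$, so both terms in (2.6) tend to zero. Hence $u_k\to1$ and $\cos^2\theta_k\to1$, and then $v_k=1/(u_k\cos^2\theta_k)\to1$. Thus

$$\frac{\|(B_k-I)s_k\|^2}{\|s_k\|^2}=\frac{u_k-2+v_k}{v_k}\to0.\qquad∎$$

The last step is the argument of Dennis and Moré [4]. We apply it to the trial point $x_k+p_k$, so that one estimate gives both the acceptance of the unit step and the rate.

**Theorem 2.3.** *Let Assumption A hold and let $B_1$ be any symmetric positive definite matrix. Then either Algorithm (CP) stops at $x_*$, or $\lambda_k=1$ for all large $k$ and $x_k\to x_*$ Q-superlinearly:*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0.$$

*Proof.* Suppose that the algorithm does not stop, and assume (2.5). Then $x_k\to0$ by Theorem 2.1, and

$$f(x)=\tfrac12\|x\|^2+o(\|x\|^2),\qquad g(x)=x+o(\|x\|)\qquad(x\to0).$$

Since $s_k=\lambda_kp_k$ and $B_kp_k=-g_k$, relation (2.11) says that $\|g_k+p_k\|=o(\|p_k\|)$. In particular, $\|p_k\|=O(\|g_k\|)=O(\|x_k\|)$. Hence

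$$x_k+p_k=(x_k-g_k)+(g_k+p_k)=o(\|x_k\|). \tag{2.12}$$

It follows that $f(x_k+p_k)=o(\|x_k\|^2)$ and $g_k^Tp_k=-\|x_k\|^2+o(\|x_k\|^2)$. Therefore

$$\rho_k(1)=\frac{-\frac12\|x_k\|^2+o(\|x_k\|^2)}{-\|x_k\|^2+o(\|x_k\|^2)}\to\frac12.$$

Because $\alpha_1<1/2<\alpha_2$, step 3° takes $\lambda_k=1$ for all large $k$. Then $x_{k+1}=x_k+p_k$, and (2.12) is the assertion. ∎

**Remark 2.1.** The same proof covers standard BFGS ($z_k=y_k$) under Assumption A with the Wolfe conditions (1.4), provided the unit step is taken whenever it is admissible. In Lemma 2.1, use $y-G_*s=(\bar G-G_*)s$, $s^Ty\ge m\|s\|^2$ and $(1-\beta)|g^Ts|\le s^Ty\le M\|s\|^2$. In Theorem 2.3, relation (2.12) gives $g(x_k+p_k)^Tp_k=o(\|x_k\|^2)$, so the unit step eventually satisfies the second condition in (1.4) as well.

**Remark 2.2.** The value of $\tau$ obtained here is crude, and the proof does not replace the complexity bounds of [5, 8]. Also, like [3], we use Assumption A(iii) already for Theorem 2.1, whereas the linear rates for standard BFGS in [1, 5, 8] do not need it.
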